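# User Rankings from Active Comparisons: Tight Second-Order Bounds for Arbitrary Pools

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $m$ users rank $n$ items and hold at most $r$ distinct rankings. When these rankings are uniformly random, Mitliagkas, Gopalan, Caramanis and Vishwanath recover them all from $O(m\log r+rn\log n)$ noiseless, actively chosen comparisons. We determine the cost when the rankings are arbitrary. For large $n$ and $5\le r\le\min\{m,n!\}$, the optimal expected number of comparisons of an always-correct algorithm is $m(n-1)+\Theta(mw+rn\log n)$. Here $w$ is explicit, and equals $\sqrt{n\log r/\log(n/\log r)}$ for $\sqrt n<r\le 2^{n/256}$. We also show that deterministically identifying one ranking from the hardest known pool of size $r$, for $n^2\le r\le n!$, takes $n+\Theta(\sqrt{n\log r}+\log r)$ comparisons. When moreover $\log r=o(n)$, this halves Fredman's 1976 bound of $\log r+2n$ and gives the order of the next term. As a corollary, sorting the $k^2$ sums in $X+Y$, assumed distinct, takes $(1+o(1))k^2$ comparisons between sums.**

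## I. Introduction

A system that learns the preferences of many users can reuse what it learns from one of them on the next. Mitliagkas et al. [1] quantify this gain when $m$ users draw their rankings of $n$ items from a common pool of $r$ permutations. Their active algorithm asks each user $O(\log r)$ comparisons to form clusters, and then sorts once per cluster.

That guarantee uses more than the size of the pool. The pool in [1] is uniformly random, so any two of its members disagree on about half of all pairs. An arbitrary pool can contain rankings that differ in a single pair. The governing fact is then Lemma 1 of [1]: to pin down a ranking, one must compare all $n-1$ pairs that are adjacent in it. We call these pairs its *links*. The difficulty is that the links are not known until the ranking is.

Motivating Example: Arrange 16 items in four rows $A,B,C,D$. Each user lists the rows in this order, except that one row is scattered around the others. If that row is $B$, the ranking is
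$$B_1\;A_1A_2A_3A_4\;B_2\;C_1C_2C_3C_4\;B_3\;D_1D_2D_3D_4\;B_4 .$$
A comparison within a row says nothing about which row is scattered. A comparison between two intact rows is never a link. So the comparisons spent searching for the scattered row come on top of the $n-1$ needed to confirm the ranking.

The closest earlier work is by Fredman [2], who showed that a ranking from any known pool of size $r$ can be identified with $\log r+2n$ comparisons. Moran and Yehudayoff [3] extended this to $H+2n$ expected comparisons for a known distribution of entropy $H$, and noted that a linear term is necessary. Related work obtains bounds of the form $O(H+n)$ or $H+O(n)$ [4], [5], or efficient algorithms for structured pools [6]. Jamieson and Nowak [7] study pools defined by a Euclidean embedding, and Wu et al. [8] study clustered users under random sampling. To our knowledge, even the leading constant for general pools of polynomial size was known only to lie between 1 and 2.

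In this work, we show that this constant is 1, and we determine the excess over $n-1$ up to constant factors. For $r=n^a$ with fixed $a\ge2$, the excess is $\Theta(\sqrt n)$ in expectation and $\Theta(\sqrt{n\log n})$ in the deterministic worst case. Both lower bounds come from versions of the example above, and our algorithms show that no pool has an excess of larger order.

Several ingredients are borrowed. Predicting by a majority of the surviving hypotheses is the halving method [9]. Splitting the items by a sorted sample comes from samplesort [10]. Stopping a learner at a random time is a standard online-to-batch device [11]. The exposure argument in Lemma 6 is modeled on the sampling lemma of [12].

Organization: Section II defines the problem. Section III gives the algorithms, the theorems and their consequences. Section IV contains the proofs.

Notation: We write $[n]=\{1,\dots,n\}$, and $\mathcal S_n$ for the set of rankings of $[n]$. The logarithm $\log$ is to base 2. Throughout, $n$ exceeds a sufficiently large absolute constant. The constants $c,C>0$, and those in $O,\Omega,\Theta$, are absolute unless a parameter is declared fixed. Define
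$$
w(n,r)=\begin{cases}
r, & r\le\sqrt n,\\[2pt]
\sqrt{\dfrac{n\log r}{\log(n/\log r)}}, & \sqrt n<r\le 2^{n/256},\\[8pt]
\log r, & r>2^{n/256}.
\end{cases}
$$
At each of the two boundaries, the neighboring expressions agree up to a constant factor.

## II. Learning Users' Orderings: Setup

User $u\in[m]$ holds a ranking $\pi_u\in\mathcal S_n$. An algorithm repeatedly chooses a user and a pair of items, and is told how that user orders the pair. Its choices may depend on earlier answers and on its own random bits. It succeeds if it outputs all $m$ rankings exactly. This is the active sampling scheme of [1].

Model for User Permutations: We keep only the bound on the number of rankings.

Assumption: The sequence $(\pi_1,\dots,\pi_m)$ is fixed in advance and contains at most $r$ distinct rankings. We call such a sequence an *$r$-population*. The algorithm knows $n$, $m$ and $r$.

We are interested in two quantities:

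- The *total sample complexity* is the expected number of comparisons on the worst $r$-population.
- The *deterministic load* $F(n,r)$ is the least $s$ such that, for every pool $\Gamma\subseteq\mathcal S_n$ of size at most $r$, some deterministic procedure identifies every $\pi\in\Gamma$ with at most $s$ comparisons. The procedure may depend on $\Gamma$. Fredman's theorem states that $F(n,r)\le\log r+2n$.

Swapping a link of $\pi$ changes the answer on that pair and on no other. Hence a procedure that distinguishes $\pi$ from all $n-1$ of its link swaps must ask every link of $\pi$. In particular, Mergesort asks every link, and it uses at most $n\lceil\log n\rceil$ comparisons.

## III. Algorithms, Main Results and Implications

Our algorithms interview one user, with ranking $\pi$, using a pool $\Gamma$ of at most $r$ candidates and a parameter $0<\eta\le1/4$. They maintain the set $A\subseteq\Gamma$ of *survivors*, the candidates consistent with all answers so far. If $A$ is ever empty, the interview is abandoned and $\pi$ is found by Mergesort.

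They also maintain a set $S$ of items, initially empty, whose order has been established. It divides the ranking into $|S|+1$ *gaps*. There are four subroutines.

**Settle.** While some pair has each of its two orders held by more than $\eta|A|$ survivors, ask that pair.

Afterwards, every pair has an order held by at least $(1-\eta)|A|$ survivors. These orders contain no cyclic triple: since $3\eta<1$, some survivor would agree with all three. They therefore form a ranking, the *consensus*, which agrees with all answers so far.

**Test$(X)$.** Settle. Then ask the $|X|-1$ pairs that are consecutive in the restriction of the consensus to $X$. The test *passes* if all answers agree with that consensus, in which case the order of $X$ is established. Otherwise it *fails*.

**Insert$(x)$.** Settle, and test the set consisting of $x$ and its at most two neighbors in $S$ according to the consensus. Repeat until a test passes, and then add $x$ to $S$.

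**Finish.** The input is an assignment of every item outside $S$ to a gap. The items assigned to a gap form its *bucket*.

1) For each gap, test once the set consisting of its bucket and the at most two items of $S$ that bound it.
2) If that test passes, accept the items of the bucket that were found to lie in the gap. If it fails, accept none of them.
3) When all gaps are done, add the accepted items to $S$. Insert the remaining items one at a time, and output the resulting order.

### A. Learning an Arbitrary Population

Insertion costs two comparisons per item even when every prediction is right, whereas testing a long chain costs one. Algorithm 1 therefore inserts only a small skeleton. It chooses the skeleton so that all buckets are small and few items are in the wrong bucket.

---

**Algorithm 1** (one user; $\sqrt n<r\le2^{n/256}$)

Input: A pool $\Gamma$ with $|\Gamma|\le r$.

Output: The user's ranking.

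Set
$$\eta=\Big(\frac{\log r}{n}\Big)^{1/4},\quad K=1+\Big\lfloor\frac{\log r}{\log(1/\eta)}\Big\rfloor,\quad t=\big\lceil\sqrt{nK}\big\rceil,\quad \ell=\big\lceil\sqrt{n/K}\big\rceil .$$

Stage 1: Skeleton. Draw $T$ uniformly from $[t]$. For $i=1,\dots,T$:

1) Settle, and assign every item outside $S$ to the gap in which the consensus places it.
2) If some bucket has more than $4\ell$ items, insert a uniformly random item of that bucket and return to Step 1.
3) If $i<T$, draw $x$ uniformly from $[n]$, and insert it unless $x\in S$.

Stage 2: Finish with the current buckets.

---

To learn a population, we interview the users in turn and take $\Gamma$ to be the set of rankings found so far. Simpler interviews, given in Section IV-A, cover the other two ranges of $r$.

**Theorem 1** (Arbitrary Populations, Algorithm 1)**.** *Let $5\le r\le\min\{m,n!\}$. There is an always-correct randomized algorithm, running in time polynomial in $m$ and $n$, whose expected number of comparisons on every $r$-population is at most*
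$$m(n-1)+O\big(m\,w(n,r)+rn\log n\big).$$
*A user whose ranking is already in the pool answers at most $n-1+O(w(n,r))$ comparisons in expectation.*

Proof sketch: Each failed test removes most of the survivors, so at most $K$ tests fail. Inserting an item from the wrong bucket causes a failure. Hence, after a random number of rounds, at most $nK/t$ items are in the wrong bucket on average. Each failure in Stage 2 spoils only $O(\ell)$ comparisons. The proof is in Section IV-A.

The converse has two parts. The first matches Theorem 1. The second keeps the uniform assignment of users from [1] and changes only the pool.

**Theorem 2** (Arbitrary Populations, Lower Bound on Sample Complexity)**.**

*(a) Let $5\le r\le\min\{m,n!\}$. Suppose that an algorithm errs with probability at most $\delta$ on every $r$-population. Then on some $r$-population its expected number of comparisons is at least*
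$$m(n-1)+c\big(m\,w(n,r)+rn\log n\big)-C\delta mn\log n .$$

*(b) Let $n^4\le r\le n!$. There is a list $\rho_1,\dots,\rho_r$ of rankings, with repetitions allowed, that has the following property. If users draw from the list independently and uniformly, then every algorithm with error probability at most $\delta$ uses in expectation at least*
$$m\big(n-1+c\,w(n,r)\big)-C(r+\delta m)\,n\log n$$
*comparisons, even if it knows the list.*

Proof sketch: At a small extra cost, the algorithm can be made to ask every link. We then place several copies of the motivating example side by side. A copy with $b$ rows forces $(b-2)/4$ further comparisons on average, while adding only $\log b$ to the logarithm of the pool size. The proof is in Section IV-B.

Implications of Theorems 1 and 2:

- For always-correct algorithms, the total sample complexity is $m(n-1)+\Theta(m\,w(n,r)+rn\log n)$. The same holds with the error probability $O(1/n)$ allowed in [1], provided that $r/\log n\to\infty$.
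- Take $r=n^a$ with fixed $a\ge4$, $m\ge rn\log n$, and error probability $O(1/n)$. A random pool costs $O(\log n)$ comparisons per user [1]. The hardest list of the same length costs $n+\Theta(\sqrt n)$ per user.
- Collaboration still saves a logarithmic factor. If $\log r=o(n)$ and $r\log n=o(m)$, then $(1+o(1))n$ comparisons per user suffice, compared with $\Theta(n\log n)$ for sorting each user separately.

### B. Learning with a Deterministic Load

An interviewer may need to guarantee the length of every interview. For a known pool, we can fix the skeleton in advance.

---

**Algorithm 2** (one user; $n^2\le r\le2^{n/256}$)

Input: A pool $\Gamma$ with $|\Gamma|\le r$, and the set $S_\Gamma$ provided by Lemma 6.

Output: The user's ranking.

Set $\eta$ and $K$ as in Algorithm 1.

Stage 1: Insert the items of $S_\Gamma$.

Stage 2: Pick any survivor, assign each remaining item to its gap under that survivor, and Finish.

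---

**Theorem 3** (Deterministic Load, Algorithm 2)**.** *For $n^2\le r\le n!$,*
$$F(n,r)\le n-1+C\big(\sqrt{n\log r}+\log r\big).$$

Proof sketch: A random set of about $\sqrt{n\log r}$ items works for the whole pool at once. Any two candidates that agree on it put all but $O(\sqrt{n\log r})$ items in the same gaps. The proof is in Section IV-C.

**Theorem 4** (Deterministic Load, Lower Bound)**.** *For $n^2\le r\le n!$,*
$$F(n,r)\ge n-1+c\big(\sqrt{n\log r}+\log r\big).$$

Proof sketch: We scatter several short rows instead of one long row. A small family of choices ensures that, whichever half of the rows is examined first, some choice avoids that half. The proof is in Section IV-D.

Implications of Theorems 3 and 4:

- For $r\ge n^2$ with $\log r=o(n)$, we have $F(n,r)=(1+o(1))n$, which is half of Fredman's bound. In this range, randomization reduces the excess over $n-1$ by a factor of order $\sqrt{\log(n/\log r)}$.
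- The term $2n$ in Fredman's bound cannot be replaced by $n$ for all pools. Lemma 7, with $a=8$ and $j=\lfloor n/256\rfloor$, gives a pool $\Gamma$ that requires $\log|\Gamma|+(1+\frac1{128})n-O(\log n)$ comparisons.

Fredman's original application was to sorting the sums $x_i+y_j$ for $i,j\in[k]$. His theorem gives $2k^2+O(k\log k)$ comparisons, and he also proved a quadratic lower bound [2]. Theorem 3 determines the leading constant.

**Corollary 5.** *The least worst-case number of comparisons between sums with which a deterministic procedure can sort $k^2$ distinct sums $x_i+y_j$ lies between $(k-1)^2$ and $k^2+O(k^{3/2}\sqrt{\log k})$.*

Remark. *The corollary counts comparisons and makes no claim about running time. Subquadratic bounds are known when differences of sums may also be compared [13].*

## IV. Proofs of Main Results

### A. Proof of Theorem 1

We first bound the cost of an interview in terms of its skeleton (Lemmas 1 and 2), and then analyze the random skeleton (Lemma 3). Fix $\pi$, which need not belong to $\Gamma$. For any $\eta\le 1/4$, write $K=1+\lfloor\log r/\log(1/\eta)\rfloor$. The lemmas do not count the Mergesort that follows an abandoned interview.

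**Lemma 1.** *In one interview, all calls to Settle together ask at most $(\ln r)/\eta$ comparisons, and at most $K$ tests fail.*

Proof: Each comparison in Settle multiplies $|A|$ by less than $1-\eta\le e^{-\eta}$ and leaves $A$ nonempty. This gives the first claim.

A failed test contains an answer opposed to the consensus, so it multiplies $|A|$ by at most $\eta$. After $K$ failures we have $|A|\le\eta^Kr<1$, and the interview is abandoned. ∎

**Lemma 2.** *Suppose that an interview makes $q$ calls to Insert and then calls Finish. Suppose that $d$ items are assigned to the wrong gap, and that any $K$ or fewer buckets contain at most $B$ items in total. Then the output is $\pi$, and the number of comparisons is at most*
$$n-1+2(q+d+B)+2K+\frac{\ln r}{\eta}.\tag{1}$$

Proof: An item enters $S$ only when the answers determine its position relative to the other items of $S$. So the output is correct.

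Consider the bucket tests. There are $|S|+1$ of them. Every item of $S$ takes part in two, and every other item in one. Apart from Settle, they therefore ask $(n+|S|)-(|S|+1)=n-1$ comparisons.

An item is accepted unless it was assigned to the wrong gap or the test of its bucket failed. By Lemma 1, at most $d+B$ items are left over. Hence there are at most $q+d+B$ calls to Insert in all.

Each call contains at most one passing test, and at most $K$ tests fail in all calls together. Each of these tests asks at most two comparisons apart from Settle. Adding the cost of Settle gives (1). ∎

If the interview is abandoned before Finish, then (1) still holds with $d=B=0$. We use this convention below.

**Lemma 3.** *In Algorithm 1, we may take $B\le4\ell K$, and*
$$\mathbb E\,d\le\frac{nK}{t},\qquad \mathbb E\,q\le t+2\Big(K+\frac n\ell+1\Big).$$

Proof: Every bucket has at most $4\ell$ items when Stage 1 ends, which gives the bound on $B$.

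Call an item *misplaced* if the current consensus and $\pi$ put it in different gaps. Each insertion in Stage 1 starts from a settled state. So if the inserted item is misplaced, its first test fails.

To bound $d$, let Stage 1 run for $t$ full rounds, performing Step 3 in every round. Let $d_i$ be the number of misplaced items just before Step 3 of round $i$, with $d_i=0$ after abandonment. Given the past, that step causes a failed test with probability at least $d_i/n$. Lemma 1 gives
$$\sum_{i=1}^t\mathbb E\,d_i\le nK .$$
The actual Stage 1 is this process stopped at the independent uniform time $T$. Thus $\mathbb E\,d=\mathbb E\,d_T\le nK/t$.

Step 3 makes at most $t$ insertions. Call an insertion in Step 2 *productive* if the item is misplaced, or if its rank in $\pi$ differs by more than $\ell$ from that of every item of $S$. There are at most $K$ insertions of the first kind. Items of the second kind have ranks that differ pairwise by more than $\ell$, so there are at most $n/\ell+1$ of them.

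An unproductive item of a bucket really lies in that bucket's gap, and is among the first $\ell$ or the last $\ell$ items there. The bucket has more than $4\ell$ items. So each insertion in Step 2 is productive with conditional probability at least $1/2$, and the expected number of these insertions is at most $2(K+n/\ell+1)$. ∎

*Proof of Theorem 1:* We give an interview of expected cost $n-1+O(w(n,r))$ in each range of $r$.

If $r\le\sqrt n$, ask pairs on which two survivors disagree until one survivor remains, and then run Test$([n])$. This takes at most $(r-1)+(n-1)$ comparisons.

If $r>2^{n/256}$, take $\eta=1/4$ and insert all items. By Lemma 1 this takes at most $2n+2K+4\ln r=O(\log r)$ comparisons.

Otherwise, use Algorithm 1. Put $\lambda=n/\log r$, so that $256\le\lambda\le n$ and $w(n,r)=n/\sqrt{\lambda\log\lambda}$. Since $r>\sqrt n$, we have $\log r/\log\lambda\ge1/2$. Therefore
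$$K\le\frac{6\log r}{\log\lambda}\le\frac n2,\qquad \frac{\ln r}{\eta}\le n\lambda^{-3/4}.\tag{2}$$
By Lemmas 2 and 3, the expected cost is at most
$$n-1+O\big(\sqrt{nK}+n\lambda^{-3/4}\big)=n-1+O(w(n,r)).$$

Now interview the users in turn, adding each new ranking to $\Gamma$. Every output is correct, so $|\Gamma|\le r$ throughout. An interview can be abandoned only if the user's ranking is new. This happens at most $r$ times, at an extra cost of $O(n\log n)$ each. Since $|\Gamma|\le m$, all steps take polynomial time. ∎

### B. Proof of Theorem 2

Call a single-user procedure *certifying on $\Gamma$* if, for every $\pi\in\Gamma$, it asks all links of $\pi$. We construct pools that are costly to certify (Lemmas 4 and 5), and then reduce learning to certifying.

Let $b\ge4$ and $kb^2\le n$. Form $k$ disjoint *grids*, each with $b$ rows of $b$ items. The *reference order* lists the items grid by grid and row by row, with any unused items at the end.

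To *scatter* row $j$ of a grid, first remove it. The other $b-1$ rows define $b$ slots in that grid: one before the first row, one between each two consecutive rows, and one after the last row. Put one item of row $j$ in each slot, keeping these items in their reference order. Let $\Gamma_{b,k}$ consist of the $b^k$ rankings obtained by scattering one row in every grid.

**Lemma 4.** *If $\pi$ is uniform in $\Gamma_{b,k}$, then every procedure certifying on $\Gamma_{b,k}$ asks at least $n-1+k(b-2)/4$ comparisons in expectation.*

Proof: It suffices to show that, within each grid, the expected number of comparisons that are not links is at least $(b-2)/4$. Fix a grid, the random bits of the procedure, and the scattered rows of all other grids. The scattered row $j$ of this grid is still uniform in $[b]$.

A *cross comparison* involves items from two different rows of this grid, and it *touches* those two rows. The construction has three properties.

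1) Any comparison that does not touch row $j$ has the same answer as it would if this grid were in reference order.
2) A cross comparison that does not touch row $j$ is not a link, because an item of row $j$ separates any two intact rows.
3) Some link touches row $j$, so the procedure must touch row $j$.

Follow the path of the decision tree on which this grid answers in reference order. By property 1, the actual run follows this path until it first touches row $j$. By property 3, every row is touched somewhere on the path.

List the rows in the order in which the path first touches them, breaking ties arbitrarily. Suppose that $j$ is the $i$-th row of this list. Each cross comparison touches two rows, so at least $\lceil i/2\rceil-1$ cross comparisons precede the first touch of row $j$. By property 2, none of them is a link. Finally,
$$\frac1b\sum_{i=1}^b\big(\lceil i/2\rceil-1\big)\ge\frac{b-2}{4}.\qquad ∎$$

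**Lemma 5.** *For $4\le r\le n!$, there is a pool $\Gamma$ with $|\Gamma|\le r$ such that every procedure certifying on $\Gamma$ asks at least $n-1+c\,w(n,r)$ comparisons in expectation for a uniform $\pi\in\Gamma$.*

Proof: There are four cases. The first three use Lemma 4.

If $r\le\sqrt n$, take $\Gamma_{r,1}$. The excess over $n-1$ is at least $(r-2)/4\ge r/8$.

If $\sqrt n<r\le2^{n/256}$, put $\lambda=n/\log r$ and take $\Gamma_{b,k}$ with
$$k=\max\{1,\lfloor\log r/\log\lambda\rfloor\},\qquad b=\big\lfloor\sqrt{n/k}\big\rfloor\ge16 .$$
Note that $k\ge\log r/(2\log\lambda)$. If $k=1$, the pool has size $b\le\sqrt n<r$. If $k>1$, then $b^2\le2\lambda\log\lambda\le\lambda^2$, so the pool has size $b^k\le\lambda^k\le r$. The excess is $\Omega(kb)=\Omega(\sqrt{nk})=\Omega(w(n,r))$.

If $n/256<\log r\le2n$, take $b=4$ and $k=\lfloor n/512\rfloor$. The pool has size $4^k\le r$, and the excess is at least $k/2=\Omega(\log r)$.

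If $\log r>2n$, take any pool of size $r$. A certifying procedure identifies $\pi$, so by Kraft's inequality it asks at least $\log r\ge n+\frac12\log r$ comparisons in expectation. ∎

*Proof of Theorem 2(a):* Extend the algorithm as follows. When it stops, ask every link of the output rankings that has not yet been asked. If any answer received, old or new, contradicts the output, run Mergesort on every user. The extended algorithm always asks all links of all users.

We bound the extra cost on an $(r-1)$-population $P$. Fix a user $u$ and a link $e$ of $\pi_u$. Swapping $e$ for this user alone gives an $r$-population $P'$. Consider the event that the original algorithm outputs $P$ without asking $e$ of user $u$. This event has the same probability under $P$ and $P'$, and under $P'$ it is an error. So its probability is at most $\delta$.

Summing over $u$ and $e$, runs with a correct output contribute at most $\delta m(n-1)$ to the expected extra cost. Runs with an incorrect output contribute $O(\delta mn\log n)$. It thus suffices to prove the bound, without its last term, for the extended algorithm on $(r-1)$-populations.

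First, let the users be independent and uniform in the pool that Lemma 5 gives for $r-1$. Once the other users' rankings are fixed, the comparisons put to user $u$ form a certifying procedure. Since $w(n,r-1)=\Theta(w(n,r))$, the expected total is at least $m(n-1)+\Omega(m\,w(n,r))$.

Second, let $r-2$ users be independent and uniform in $\mathcal S_n$, and give all other users one fixed ranking. By Kraft's inequality, each of the former answers at least $\log n!$ comparisons in expectation. Each of the latter answers at least $n-1$. The expected total is at least $m(n-1)+\Omega(rn\log n)$.

The larger of the two bounds is at least their average, and some fixed population attains it. ∎

*Proof of Theorem 2(b):* Let $\Gamma$ be the pool that Lemma 5 gives for $\lfloor\sqrt r\rfloor$. Since $r\ge n^4$, we have $w(n,\lfloor\sqrt r\rfloor)=\Theta(w(n,r))$.

Put $\lfloor r/|\Gamma|\rfloor-n$ copies of each member of $\Gamma$ in the list, and call these entries *regular*. Between $n|\Gamma|$ and $(n+1)|\Gamma|$ entries remain. Fill them so that every link swap of every member of $\Gamma$ appears. A user draws a regular entry with probability at least $1-(n+1)/\sqrt r\ge1-2/n$.

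When the algorithm stops, call a user *undetermined* if two distinct rankings in the list are consistent with that user's answers. Let $U$ be the number of such users. Given the random bits and the transcript, the users' entries are independent, and each is uniform among those consistent with that user's answers. So the conditional probability of success is at most $(1-1/r)^U$. It follows that $(1-e^{-1})\,\mathbb P(U\ge r)\le\delta$, and hence
$$\mathbb E\,U\le r+2\delta m .$$

Run Mergesort on the undetermined users, at an expected extra cost of $O((r+\delta m)n\log n)$. Every user with a ranking in $\Gamma$ has now been asked all links, since each link swap has been excluded.

Condition on the other users and on user $u$ drawing a regular entry. Then $\pi_u$ is uniform in $\Gamma$, and Lemma 5 applies. So user $u$ answers in expectation at least
$$(1-2/n)\big(n-1+\Omega(w(n,r))\big)=n-1+\Omega(w(n,r))$$
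comparisons, where we used $w(n,r)=\Omega(\sqrt n)$. Sum over the users and subtract the extra cost. ∎

### C. Proof of Theorem 3

We need one skeleton that controls $q$, $d$ and $B$ in Lemma 2 for every member of the pool.

**Lemma 6.** *Let $n^2\le r\le2^{n/256}$ and $|\Gamma|\le r$, and let $K$ be as in Algorithm 1. There are a set $S_\Gamma\subseteq[n]$ and an integer $z=O(\sqrt{n\log r})$ such that:*

1) *$|S_\Gamma|\le4\sqrt{n\log r}$;*
2) *any two members of $\Gamma$ that order $S_\Gamma$ in the same way put fewer than $2z$ items in different gaps;*
3) *under any member of $\Gamma$, any $K$ or fewer gaps contain fewer than $z$ items in total.*

Proof: Include each item in $S_\Gamma$ independently with probability $p=\sqrt{(\log r)/n}$. Put $z=\lceil C_0(\log r)/p\rceil$, where $C_0$ is a large constant. By Markov's inequality, property 1 fails with probability at most $1/4$.

For property 2, fix $\pi,\pi'\in\Gamma$. Reveal membership in $S_\Gamma$ one item at a time, in the order $\pi$. *Flag* an item $x$ if $\pi$ and $\pi'$ disagree on $\{x,y\}$ for some previously revealed $y\in S_\Gamma$. Whether $x$ is flagged is known before its own membership is revealed. Hence the probability that at least $z$ items are flagged, and that none of the flagged items joins $S_\Gamma$, is at most $(1-p)^z$. The same holds for the scan in the reverse order.

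If $\pi$ and $\pi'$ agree on $S_\Gamma$, then no item flagged in either scan belongs to $S_\Gamma$. An item that they put in different gaps forms a disagreeing pair with some item of $S_\Gamma$, so it is flagged in at least one scan. By a union bound, property 2 fails with probability at most $2r^2e^{-pz}$.

If property 3 fails for $\pi$, then $S_\Gamma$ misses a union of at most $K$ intervals of $\pi$ that contains at least $z$ items. Each such union is missed with probability at most $e^{-pz}$. A union is specified by at most $2K$ of the $n+1$ possible cut points, so the number of unions is at most
$$\Big(\frac{e(n+1)}{2K}\Big)^{2K}=r^{O(1)} .$$
To verify the last estimate, put $\lambda=n/\log r$. The function $x\mapsto x\ln(e(n+1)/x)$ increases on $(0,n+1]$. By (2), the natural logarithm of the left side is therefore at most $\frac{12\log r}{\log\lambda}\ln(\lambda\log\lambda)=O(\log r)$.

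Thus properties 2 and 3 fail with total probability at most $r^{O(1)}e^{-C_0\log r}$. This is less than $1/4$ for large $C_0$, so a suitable set exists. ∎

*Proof of Theorem 3:* If $r>2^{n/256}$, the interview in Section IV-A that inserts all items is deterministic and costs $O(\log r)$.

Otherwise, run Algorithm 2 on $\pi\in\Gamma$. The ranking $\pi$ always survives, so the interview is not abandoned. The survivor picked in Stage 2 agrees with $\pi$ on $S_\Gamma$. By Lemma 6, we can apply Lemma 2 with $q\le4\sqrt{n\log r}$, $d<2z$ and $B=z$. By (2), both $K$ and $(\ln r)/\eta$ are $O(\sqrt{n\log r})$. Substituting in (1) proves the theorem. ∎

### D. Proof of Theorem 4

Against a deterministic procedure, we can choose the scattered rows after seeing which rows it examines first.

**Lemma 7.** *Let $a,j\ge1$ be integers with $4ja^2\le n$. There is a pool $\Gamma$ with $|\Gamma|\le na4^j$ on which every deterministic identification procedure asks at least $n-1+\lfloor ja/2\rfloor$ comparisons in the worst case.*

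Proof: Form $b=2ja$ rows of $2a$ items each, and divide the rows into $a$ groups of $2j$ rows. The reference order lists the items row by row, with any unused items at the end.

For each set $J$ of $j$ rows within a single group, define a ranking $\pi_J$ as follows. Remove the rows in $J$, which contain $b$ items in total. The remaining rows define $b-j+1\le b$ slots. Distribute the removed items among these slots, keeping them in reference order and putting at least one in each slot.

Let $\Gamma$ consist of all the $\pi_J$ and all their link swaps. Then $|\Gamma|\le na\binom{2j}{j}\le na4^j$. Any procedure that identifies the members of $\Gamma$ must ask all links of $\pi_J$ when run on $\pi_J$.

Define cross comparisons and touching as in Lemma 4. Follow the path of the decision tree given by the reference order. Let $Q$ consist of its first $\lfloor b/4\rfloor$ cross comparisons, or of all of them if there are fewer. The comparisons in $Q$ touch at most $b/2$ rows. Hence some group contains a set $J$ of $j$ rows that $Q$ does not touch.

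The run on $\pi_J$ follows the reference path until it first touches a row in $J$. It must touch such a row, because some link of $\pi_J$ does. So $Q$ has the full size $\lfloor b/4\rfloor$, and all of $Q$ is asked before that moment. Each comparison in $Q$ involves two intact rows, so it is not a link of $\pi_J$. The run therefore asks at least $n-1+\lfloor b/4\rfloor$ comparisons. ∎

*Proof of Theorem 4:* If $\log r>2n$, the counting bound $F(n,r)\ge\log r\ge n+\frac12\log r$ suffices. Otherwise, take
$$j=\Big\lfloor\frac{\log r}{16}\Big\rfloor\ge1,\qquad a=\Big\lfloor\sqrt{\frac{n}{4j}}\Big\rfloor\ge1 .$$
Since $r\ge n^2$, the pool of Lemma 7 has size at most $n^{3/2}r^{1/8}\le r$. Moreover,
$$ja\ge\tfrac14\sqrt{nj}=\Omega\big(\sqrt{n\log r}\big),$$
and $\log r=O(\sqrt{n\log r})$ in this range. ∎

### E. Proof of Corollary 5

Put $n=k^2$. The order of the sums is determined by the position of $(x,y)\in\mathbb R^{2k}$ relative to fewer than $k^4$ hyperplanes. An arrangement of $h$ hyperplanes in $\mathbb R^D$ has at most $(h+1)^D$ regions, so at most $r=k^{8k}$ orders occur. Theorem 3 gives the upper bound.

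The lower bound is Fredman's [2], and we include an argument to display its constant. For a sufficiently small $\varepsilon>0$, let
$$x_{i+1}-x_i=1+\varepsilon\alpha_i,\qquad y_{j+1}-y_j=1+\varepsilon\beta_j,\qquad \alpha_i,\beta_j\in[0,3].$$
The sums are ordered first by $i+j$. Along a diagonal with constant index sum, the step from $x_i+y_{j+1}$ to $x_{i+1}+y_j$ is $\varepsilon(\alpha_i-\beta_j)$.

Start with every $\alpha_i=3$ and every $\beta_j=0$. Now fix $(i,j)\in[k-1]^2$, and change $\alpha_i$ to 1 and $\beta_j$ to 2. Step $(i,j)$ becomes $-\varepsilon$. The other steps on its diagonal remain $3\varepsilon$, and all steps on other diagonals remain positive. So exactly one link of the initial order is swapped. Different pairs $(i,j)$ give different links, and all $(k-1)^2$ of these must be asked. ∎

## V. Conclusion

We determined the cost of actively learning users' rankings when only their number is restricted. For large $n$ and $5\le r\le\min\{m,n!\}$, an always-correct algorithm must pay $n-1$ comparisons per user, and the optimal expected excess is $\Theta(m\,w(n,r)+rn\log n)$. For a known pool of size $r\ge n^2$, the largest deterministic excess for one user is $\Theta(\sqrt{n\log r}+\log r)$.

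We have not determined the constants in these excess terms. In particular, when $\log r$ is comparable to $n$ or larger, our upper bound does not improve on Fredman's. The smallest $\kappa$ for which $F(n,r)\le\log r+(\kappa+o(1))n$ holds for all $r$ lies between $1+\frac1{128}$ and $2$, and its value remains open.
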